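# Sharp limits of data selection for exceedance probabilities and log-densities in Gaussian-kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sapsis and Blanchard proposed to select data for Gaussian process regression (GPR) by minimizing the worst-case error of an output statistic: an exceedance probability, or the logarithm of the output probability density function (pdf). We determine how much any selection criterion can achieve for these two targets. We consider the unit ball of the native space of a known Gaussian kernel, Gaussian inputs in a fixed dimension $n\ge2$, noiseless data, and output levels strictly between the prior mean and the largest possible output. Let $L=\log(1/\varepsilon)$, where $\varepsilon$ is the required accuracy. Designs fixed in advance need order $L^n$ samples for either target. With adaptive selection, the optimal number has order $L^{n-1}$ for an exceedance probability. It has order $(L/\log L)^n$ for the log-pdf on an interval that the output exceeds with probability at least $\varepsilon$. One GPR criterion attains both orders, with no nondegeneracy assumption on the gradient. The lower bound $L^{n-1}$ also holds for randomized selection. It rests on a construction of nearly spherical level sets that have the largest possible complexity.

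**Keywords:** Active learning; Gaussian process regression; Rare events; Sample complexity; Level sets

## 1 Introduction

When each experiment is expensive, the quality of a data-driven model depends on which experiments are run. Often the model is needed only for a statistic of its output, such as the probability of a large response. It is then natural to let the observed outputs steer the sampling, and to ask how much this can save.

Output-weighted criteria follow this idea and perform well in computations [2, 3, 4]. Sapsis and Blanchard [1] gave them a worst-case formulation. They measure the error in the log-pdf, or in an exceedance probability, by its supremum over native-space functions of unit norm, and they derive acquisition functions from small-variance expansions of these suprema. They do not obtain rates in the number $N$ of samples, and their convergence theorem assumes that the criterion tends to zero.

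The known rates for the Gaussian kernel concern the whole input domain. On a cube, interpolation has error $\exp(-cN^{1/n}\log N)$ [5]. Lower bounds are known for approximation on an interval [6] and for Gaussian integration [7]. The recent variance and information-gain estimates in [8, 9] also involve all $n$ dimensions. For linear problems on a Hilbert ball, adaptivity does not reduce the deterministic worst-case error (see [10]). For nonlinear targets, algebraic rates are known under finite smoothness: for output densities when the gradient does not vanish [11], and for level sets [12, 13], where a regular boundary allows one dimension to be saved. We know of no sharp rates for the two targets of [1] with the Gaussian kernel.

In this work we find these rates (Theorem 2.2). Adaptivity saves a full dimension for an exceedance probability, even though level sets may be singular. For the log-pdf it saves only a factor $(\log L)^n$. The upper bounds come from Weierstrass division. The main difficulty is the lower bound for exceedance probabilities. Polynomial perturbations of a spherical level set give only $(L/\log L)^{n-1}$, and we construct other level sets to remove the logarithm.

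## 2 Problem setup

The input $x\in\mathbb R^n$, $n\ge2$, has a nondegenerate Gaussian density $p_x$. For an output $y(x)$, let $P_y(s)=\mathbb P[y(x)>s]$ and let $p_y$ be its pdf. We fix a set of levels
$$S=[s_1,s_2],\qquad 0<s_1\le s_2<1 .$$
If $S=\{s_*\}$ is a point, the target is $P_y(s_*)$. If $s_1<s_2$, the target is $p_y$ in the metric of [1],
$$\mathbb D(p_1,p_2)=\int_S|\log p_1(s)-\log p_2(s)|\,ds .$$
Positive constants $c,C$ depend only on $n$, $p_x$ and $S$, and may change from line to line.

### 2.1 Review of the Gaussian kernel

After rescaling inputs and outputs, the kernel is $k(x,x')=e^{-|x-x'|^2/2}$ and $y$ lies in the unit ball $\mathcal B$ of its native space $\mathcal H_k$. Let $\bar y_N$ and $\bar\sigma_N$ be the predictive mean and standard deviation given exact values at $x_1,\dots,x_N$, with zero prior mean. We use the following standard facts.

**Proposition 2.1** (see [5, 14]).

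1. *$\mathcal H_k$ consists of the functions $y(x)=e^{-|x|^2/2}F(x)$, where $F(z)=\sum_\alpha c_\alpha z^\alpha$ is entire, the $c_\alpha$ are real, and*
$$\|y\|^2=\sum_\alpha\alpha!\,c_\alpha^2=\pi^{-n}\int_{\mathbb C^n}|F(z)|^2e^{-|z|^2}dz<\infty .\tag{1}$$
*The norm is invariant under translations and rotations.*
2. *Every $y\in\mathcal B$ satisfies $|y(z)|\le e^{|\operatorname{Im}z|^2}$ on $\mathbb C^n$. On $\mathbb R^n$ it is $1$-Lipschitz, has second directional derivatives bounded by $2$, tends to zero at infinity, and satisfies $\int y^2\le C$.*
3. *For $y\in\mathcal B$ we have $\bar y_N\in\mathcal B$ and $|y-\bar y_N|\le\bar\sigma_N$. Moreover, $\bar\sigma_N(x)$ is the distance from $k(x,\cdot)$ to the span of $k(x_1,\cdot),\dots,k(x_N,\cdot)$.*

In particular, $\bar\sigma_N$ is nonincreasing in $N$, and $\bar\sigma_N(x)\le\min(1,|x-x_j|)$ for $j\le N$. By Montel's theorem and Fatou's lemma, $\mathcal B$ is compact for locally uniform convergence on $\mathbb C^n$.

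### 2.2 Optimal cost of data selection

An *adaptive scheme* chooses each input as a function of the previous data, and returns an arbitrary function of all the data. A *fixed design* chooses all inputs in advance. Schemes are deterministic unless stated otherwise. All criteria in [1] define adaptive schemes. With a known kernel, uncertainty sampling and input-weighted variance reduction are fixed designs, because $\bar\sigma_N$ does not depend on the outputs.

The *cost* of a task is the smallest number of samples with which some scheme meets the corresponding requirement:

- **Exceedance:** $|\hat P-P_y(s_*)|\le\varepsilon$ for all $y\in\mathcal B$.
- **Log-pdf:** $\mathbb D(\hat p,p_y)\le\varepsilon$ for all $y\in\mathcal B$ with $P_y(s_2)\ge\varepsilon$.

We use the ball where [1] uses the sphere, so only an upper bound on the norm is assumed.

**Theorem 2.2.** *Let $n\ge2$ and $S\subset(0,1)$ be as above. For all sufficiently small $\varepsilon$, with $L=\log(1/\varepsilon)$, the costs are bounded above and below by constant multiples of the following quantities.*

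| | Fixed designs | Adaptive schemes |
|---|---|---|
| Exceedance | $L^n$ | $L^{n-1}$ |
| Log-pdf | $L^n$ | $(L/\log L)^n$ |

*Each upper bound is attained by the corresponding statistic of the GPR mean.*

The level zero has to be excluded. Indeed, run a scheme on $y=0$, and let $g\in\mathcal B$ be a positive multiple of $e^{-|x|^2/2}\prod_j|x-x_j|^2$. Then $g$ and $-g$ give the same data, while $P_g(0)=1$ and $P_{-g}(0)=0$.

## 3 A rate-optimal criterion for data selection

We select the next input by
$$x_{N+1}\in\operatorname*{argmax}\Big\{\,p_x(h)\,\bar\sigma_N(h)\ :\ \operatorname{dist}(\bar y_N(h),S)\le2\bar\sigma_N(h)\Big\},\tag{2}$$
with ties broken by a fixed rule. The feasible set is closed and contains all distant points, and the objective vanishes at infinity, so a maximizer exists. Sampling within a confidence band is a familiar device in level-set estimation [15]. Our contribution in this section is its analysis. Without the constraint, (2) is a fixed design.

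Let $\Omega_y=\{x:y(x)\ge s_1/2\}$. For each $r>0$ and all $y\in\mathcal B$,
$$\Omega_y\text{ is covered by at most }C(r)\text{ balls of radius }r\text{ centered in }\Omega_y.\tag{3}$$
To see this, take a maximal $r$-separated subset of $\Omega_y$. The open balls of radius $\min(r/2,s_1/4)$ about its points are disjoint, and $y\ge s_1/4$ on them. Their number is bounded because $\int y^2\le C$.

Inside each ball we use a uniform version of Weierstrass preparation. Write $z=(z',z_n)$.

**Lemma 3.1.** *Let $\mathcal U$ be a compact family of entire functions that does not contain $0$. There are $r\in(0,1/4]$, $\nu$ and $C$, depending on $\mathcal U$, with the following property. For each $u\in\mathcal U$, after a rotation of $\mathbb R^n$, there are $\rho\in[1/2,1]$ and a monic polynomial $W(z',\cdot)$ of degree at most $\nu$, with coefficients holomorphic near $\Delta=\{\max_{i<n}|z_i|\le2r\}$, such that for $z'\in\Delta$ all its roots lie in $|z_n|<\rho$ and*
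$$|W|\ge1/C\ \text{ for }|z_n|=\rho,\qquad |W|\le C|u|\ \text{ for }|z_n|\le\rho .$$

**Proof:** Fix $u_0\in\mathcal U$. It does not vanish identically on $\mathbb R^n$, so after a rotation $u_0(0,\cdot)\not\equiv0$. Choose $\rho$ so that $u_0(0,\cdot)$ has no zero on $|z_n|=\rho$.

For $u$ near $u_0$ and $z'$ near $0$, the modulus $|u|$ is uniformly bounded below on a fixed annulus around this circle. By Rouché's theorem, the number of zeros inside is constant. Let $W(z',\cdot)$ be the monic polynomial with these zeros. Its coefficients are holomorphic by the preparation theorem. On the circle, $|W|$ is bounded above and below, and the maximum principle then bounds $W/u$ in the disc. Finitely many such neighborhoods cover $\mathcal U$. $\blacksquare$

Define $M(L)=L^{n-1}$ if $S$ is a point, and $M(L)=(L/\log L)^n$ otherwise.

**Lemma 3.2.** *There are $\kappa\in(0,1]$ and $\delta_0\in(0,1/2]$ such that the following hold for $y\in\mathcal B$ and $0<\delta\le\delta_0$.*

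*(a) The sets $\{|y-s|\le\delta\}$, $s\in S$, and $\Omega_y\cap\{|\partial_1y|\le\delta\}$ have volume at most $C\delta^\kappa$.*

*(b) There is a closed subspace of $\mathcal H_k$, of codimension at most $CM(\log(1/\delta))$, whose elements satisfy $|f|\le\delta^5\|f\|$ on $E_\delta=\{x:\operatorname{dist}(y(x),S)\le3\delta\}$.*

**Proof:** Apply Lemma 3.1 to
$$\mathcal U=\{y-s:y\in\mathcal B,\ s\in S\}\cup\{\partial_1y:y\in\mathcal B,\ y(0)\ge s_1/2\}.$$
This family is compact, and it omits $0$ because $y$ vanishes at infinity. For small $\delta_0$ all the sets in question lie in $\Omega_y$. By (3) and translation invariance, it suffices to treat the ball $|x|\le r$, with $0\in\Omega_y$.

(a) If $|u(x)|\le\delta$, then $|W(x)|\le C\delta<1$. Hence $x_n$ lies within $(C\delta)^{1/\nu}$ of a root of $W(x',\cdot)$. Integration over $x'$ gives the claim.

(b) Suppose first that $S=\{s_*\}$, and let $W$ correspond to $u=y-s_*$. For $f\in\mathcal B$, Cauchy's formula on $|\zeta|=\rho$ gives
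$$f(z)=\frac{W(z)^6}{2\pi i}\oint\frac{f(z',\zeta)\,d\zeta}{W(z',\zeta)^6(\zeta-z_n)}+\frac1{2\pi i}\oint\frac{f(z',\zeta)}{W(z',\zeta)^6}\,\frac{W(z',\zeta)^6-W(z)^6}{\zeta-z_n}\,d\zeta .$$
On $E_\delta\cap\{|x|\le r\}$ the first term is at most $C\delta^6$ in modulus. The second term equals $\sum_{j<6\nu}a_j(z')z_n^j$, where each $a_j$ is holomorphic, linear in $f$, and bounded by $C$ on $\Delta$.

Require every $a_j$ to vanish to order $m=\lceil6\log_2(1/\delta)\rceil$ at $0$. This imposes at most $Cm^{n-1}$ continuous linear conditions on $f$. The Schwarz lemma then gives $|a_j|\le C2^{-m}$ on $\frac12\Delta$. Thus $|f|\le C\delta^6\le\delta^5$ on the required set.

If $S$ is an interval, require $f$ itself to vanish to order $m$ at $0$, which is at most $m^n$ conditions. The Schwarz lemma in the complex ball of radius $\sqrt m$ gives $|f(x)|\le(e/\sqrt m)^m$ for $|x|\le1$. This is at most $\delta^5$ for some $m\le C\log(1/\delta)/\log\log(1/\delta)$. $\blacksquare$

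A determinant comparison, of the kind used for greedy algorithms in [16], converts codimension into a count of samples.

**Lemma 3.3.** *Let $\delta\le1/2$. Suppose that $|f|\le\delta^5\|f\|$ on a set $E$ for all $f$ in a closed subspace of codimension at most $D$, where $D\ge1$ is an integer. Then in any sequence of inputs, fewer than $2D$ indices satisfy both $x_j\in E$ and $\bar\sigma_{j-1}(x_j)>\delta^2$.*

**Proof:** Suppose there are $2D$ such indices, and consider the kernel matrix of these points. Its determinant is the product of the successive predictive variances. Omitting the other points only increases these variances, so the determinant exceeds $\delta^{8D}$.

Projecting each $k(x_j,\cdot)$ onto the subspace and its complement splits the matrix into two positive semidefinite parts. One has trace at most $2D\delta^{10}$, and the other has rank at most $D$. Hence the $D$ smallest eigenvalues sum to at most $2D\delta^{10}$. The $D$ largest sum to at most $2D$. By the arithmetic–geometric mean inequality, the determinant is at most $(4\delta^{10})^D\le\delta^{8D}$, a contradiction. $\blacksquare$

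**Theorem 3.4.** *Let $L$ be large and $y\in\mathcal B$. Suppose that $N\ge CM(L)$ inputs are selected by (2), or that $N\ge CL^n$ inputs are selected by (2) without the constraint. Then*
$$\sup_{s\in S}|P_y(s)-P_{\bar y_N}(s)|\le Ce^{-cL}.$$

**Proof:** Let $E=\{x:\operatorname{dist}(y(x),S)\le\bar\sigma_N(x)\}$. We claim that $p_x\bar\sigma_N\le e^{-L}$ on $E$.

Every point of $E$ was feasible at every earlier step, since $\operatorname{dist}(\bar y_j,S)\le\bar\sigma_j+\bar\sigma_N\le2\bar\sigma_j$ there. Put $d_j=\bar\sigma_{j-1}(x_j)$. If the claim fails, then $p_x(x_j)d_j>e^{-L}$ for all $j\le N$. Consequently
$$|x_j|\le R:=C\sqrt L,\qquad d_j>ce^{-L}.$$

Under the constraint we also have $\operatorname{dist}(y(x_j),S)\le3d_j$. The points with $d_j>\delta_0$ are $\delta_0$-separated, so there are at most $CL^{n/2}\le CM(L)$ of them. For $\delta=\delta_0^{2^i}$, the points with $\delta^2<d_j\le\delta$ lie in $E_\delta$. By Lemmas 3.2 and 3.3 there are at most $CM(\log(1/\delta))$ of them. These bounds grow geometrically in $i$, and only $\delta>ce^{-L}$ occurs. Hence $N\le CM(L)$, a contradiction if the constant in the statement is large enough.

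Without the constraint, note that $|f|\le e^{4R^2}2^{-m}\|f\|$ on $|x|\le R$ whenever $f$ vanishes to order $m$ at $0$. Lemma 3.3 with $\delta^2=ce^{-L}$ and $m=\lceil CL\rceil$ gives $N\le CL^n$, again a contradiction. This proves the claim.

If exactly one of $y(x)$ and $\bar y_N(x)$ exceeds $s\in S$, then $|y(x)-s|\le\bar\sigma_N(x)$, so $x\in E$. Thus $p_x(x)\le e^{-L/2}$ or $|y(x)-s|\le e^{-L/2}$. The first event has probability at most $e^{-L/4}\int\sqrt{p_x}$, and Lemma 3.2(a) bounds the second. $\blacksquare$

Replacing $L$ by a constant multiple gives both upper bounds for exceedance. Under (2), locating the relevant region takes $O(L^{n/2})$ samples, and resolving the contour takes $O(L^{n-1})$.

### 3.1 Convergence of the log-pdf

We now pass from probabilities to densities, using the regularized integration by parts known from the study of polynomial images of Gaussian measures [17].

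**Lemma 3.5.** *Let $s_1<s_2$, let $y,\tilde y\in\mathcal B$, and assume $P_y(s_2)\ge\varepsilon$. If $\sup_S|P_y-P_{\tilde y}|\le\theta\le\min(c,\varepsilon/2)$, then $\mathbb D(p_y,p_{\tilde y})\le C\theta^c/\varepsilon$.*

**Proof:** Both functions are analytic and nonconstant, so their laws have densities. Let $\psi$ be continuous and supported in $S$, with $|\psi|\le1$. For small $|\tau|$ put $\Phi(s)=\int_{s-\tau}^s\psi$. Then $|\Phi|\le|\tau|$, $|\Phi'|\le2$, and $\Phi(y)$ and $\Phi'(y)$ vanish outside $\Omega_y$. With $v=\partial_1y$,
$$\int\psi(s)\big(p_y(s)-p_y(s+\tau)\big)ds=\mathbb E\,\Phi'(y)=\mathbb E\,\frac{v\,\partial_1(\Phi(y))}{v^2+\delta^4}+\mathbb E\,\frac{\delta^4\,\Phi'(y)}{v^2+\delta^4}.$$
Integration by parts bounds the first term by $C|\tau|\delta^{-4}$. Splitting at $|v|=\delta$ and using Lemma 3.2(a) bounds the second by $C\delta^\kappa+2\delta^2$. Taking $\delta=|\tau|^{1/5}$ and the supremum over $\psi$ gives
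$$\int_S|p_y(s+\tau)-p_y(s)|\,ds\le C|\tau|^{\kappa/5}.$$
The same holds for $\tilde y$.

Compare each density with its average over $[s,s+\tau]$ for $s$ in the left half of $S$, and over $[s-\tau,s]$ in the right half. The averages of the two densities differ by at most $2\theta/\tau$. Choosing $\tau=\sqrt\theta$ gives $\|p_y-p_{\tilde y}\|_{L^1(S)}\le C\theta^c$.

It remains to bound the densities from below. The Gaussian isoperimetric inequality [18] implies that the $\tau$-neighborhood $U_\tau$ of a Borel set $U$ satisfies
$$\liminf_{\tau\downarrow0}\frac{\mathbb P(U_\tau)-\mathbb P(U)}\tau\ge c\min\big(\mathbb P(U),1-\mathbb P(U)\big).$$
Take $U=\{y>s\}$ with $s\in S$. Then $U_\tau\subset\{y>s-\tau\}$ and $\mathbb P(U)\ge\varepsilon$. Also $1-\mathbb P(U)\ge c$, because $U$ has bounded volume. Hence $p_y\ge c\varepsilon$ almost everywhere on $S$. The same holds for $\tilde y$, since $P_{\tilde y}(s_2)\ge\varepsilon/2$. The logarithm is $(c\varepsilon)^{-1}$-Lipschitz on $[c\varepsilon,\infty)$, which gives the result. $\blacksquare$

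Theorem 3.4, applied with a large multiple of $\log(1/\varepsilon)$, now gives both upper bounds for the log-pdf.

## 4 Lower bounds from radial outputs

Suppose that $g$ vanishes at the inputs a scheme selects when run on $y$. Then the scheme selects the same inputs, and returns the same answer, for $y+g$ and $y-g$. The next lemma separates their statistics.

**Lemma 4.1.** *If $y\pm g\in\mathcal B$, $g\ge0$ and $y(x_0)=s$, then*
$$P_{y+g}(s)-P_{y-g}(s)\ge c\,g(x_0)^ne^{-C|x_0|^2}.$$

**Proof:** We have $y+g\ge y-g$ everywhere. Both functions are $1$-Lipschitz, so $y+g>s>y-g$ on the open ball about $x_0$ of radius $g(x_0)\le1$. $\blacksquare$

As in [6, 7], we build $g$ from polynomials vanishing at the inputs. Let $|Q|_1$ be the sum of the absolute values of the coefficients of a polynomial $Q$. This norm is submultiplicative. If $\deg Q\le m$, with $m\ge1$, and $B$ is a fixed real ball, then
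$$|Q|_1\le C_B^m\sup_B|Q|,\qquad \|Qe^{-|x|^2/2}\|\le m^{m/2}|Q|_1.\tag{4}$$
The first inequality follows from Bernstein's growth lemma in each variable and Cauchy's estimates. The second follows from (1).

**Theorem 4.2.** *Fixed designs need at least $cL^n$ samples for either task. Adaptive schemes need at least $c(L/\log L)^n$ samples for the log-pdf.*

**Proof:** Fix $b\in(s_2,1)$ and put $y_a(x)=be^{-|x-a|^2/2}$, which has norm $b$. Its level set at $s_1$ is a sphere of some radius $\rho_1$. Let $\chi_a=(|x-a|^2-\rho_1^2)^2$ for the log-pdf task, and $\chi_a=1$ for exceedance.

Choose $0<\gamma<\min(1-b,\,s_1/2,\,(b-s_2)/2)$ so small that the radial derivative of $y_a$ is at most $-2\gamma$ on the shell $\{s_1/2\le y_a\le(b+s_2)/2\}$. Suppose that $g\ge0$, $\|g\|=1$ and $y_a(x_0)\in S$. Put $y_\pm=y_a\pm\gamma g$. Lemma 4.1 gives
$$P_{y_+}(s)-P_{y_-}(s)\ge c\,g(x_0)^ne^{-C|a|^2}\quad\text{at }s=y_a(x_0).\tag{5}$$
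Moreover $P_{y_\pm}(s_2)\ge ce^{-C|a|^2}$, since $y_\pm>s_2$ on the ball enclosed by the shell.

The functions $y_\pm$ take values in $S$ only in the shell, where their radial derivatives are at most $-\gamma$. Hence $p_{y_\pm}\le C$ on $S$. If $s_1<s_2$ and $g$ vanishes on the sphere $\{y_a=s_1\}$, we also get $\{y_\pm>s_1\}=\{y_a>s_1\}$. The left side of (5) then vanishes at $s=s_1$, and therefore
$$\mathbb D(p_{y_+},p_{y_-})\ge c\|p_{y_+}-p_{y_-}\|_{L^1(S)}\ge c\,g(x_0)^ne^{-C|a|^2}.\tag{6}$$

Put $m=n\lceil N^{1/n}\rceil$. Any $N$ points are zeros of some nonzero polynomial of degree at most $m$.

*Fixed designs.* Choose such a polynomial $Q$ vanishing at all $x_j/\sqrt m$. Normalize it so that the maximum of $|Q|$ on the unit ball is $1$, attained at $x_0/\sqrt m$. Choose $a$ with $y_a(x_0)=s_2$, so that $|a|\le\sqrt m+C$. Set
$$g_0(x)=Q(x/\sqrt m)^2\chi_a(x)e^{-|x|^2/2},\qquad g=g_0/\|g_0\| .$$
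As a polynomial in $x/\sqrt m$, the prefactor has degree at most $6m$ and coefficient sum at most $C^m$. Since $\alpha!\le(6m)^{|\alpha|}$ in this range, (1) gives $\|g_0\|\le C^m$. Thus $g(x_0)\ge e^{-Cm}$.

The separations (5) and (6), and the probabilities $P_{y_\pm}(s_2)$, are all at least $e^{-Cm}$. If $e^{-Cm}>2\varepsilon$, both $y_\pm$ are admissible and the scheme fails on one of them. Hence $m\ge cL$.

*Adaptive schemes.* Take $a=0$ and run the scheme on $y_0$. Fix a closed ball $B\subset\{s_1<y_0<s_2\}$. Choose $Q$ of degree at most $m$ vanishing at the selected inputs, with $\max_B|Q|=|Q(x_0)|=1$ for some $x_0\in B$. Let $g$ be the normalization of $Q^2\chi_0e^{-|x|^2/2}$. By (4), $g(x_0)\ge e^{-Cm\log m}$. For small $\varepsilon$ both $y_\pm$ are admissible, so (6) forces $m\log m\ge cL$. $\blacksquare$

## 5 The case of exceedance probabilities: a hardest level set

It remains to prove the following statement, which completes Theorem 2.2.

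**Theorem 5.1.** *Let $n\ge2$ and $0<s_*<1$. For every adaptive scheme with $N\ge1$ samples, there is $y\in\mathcal B$ for which*
$$|\hat P-P_y(s_*)|>\exp\big(-CN^{1/(n-1)}\big).$$
*For a measurable randomized scheme, there is $y\in\mathcal B$ for which this holds with probability at least $3/4$.*

Put $q=n-1$. A sphere carries about $m^q$ independent polynomials of degree $m$, while (4) allows their native norms to be as large as $e^{Cm\log m}$. To match the upper bound, we need a level set that carries about $(m\log m)^q$ quantitatively independent polynomials of degree $O(m)$. We take an algebraic hypersurface of degree about $(\log m)^q$. Its extra sheets are placed far from $\mathbb R^n$ in $\mathbb C^n$, so that it still lies in a level set of a function in $\mathcal B$.

### 5.1 A lacunary curve

Let $K=100^q$, $A=K^3$ and $J\ge1$. For $t\in\mathbb C$ and $0\le j\le J$ define $T_j(t)=A^jt^{2^j}$, and set
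$$\xi=\sum_{j=0}^J(-1)^jT_j,\qquad \eta=\sum_{j\le J,\ j\text{ odd}}T_j,\qquad T=\max_{j\le J}|T_j| .$$
The use of two lacunary series that cannot be small simultaneously goes back to Ramey and Ullrich [19]. We also need control of the phase, which the exponents $2^j$ provide.

**Lemma 5.2.** *The following hold with constants independent of $J$. Solutions are counted with multiplicity.*

*(a) $|\eta|\le2T$ and $\operatorname{Re}\eta+10|\xi|\ge T/2$ on $\mathbb C$.*

*(b) The equation $\xi(t)=\zeta$ has at most $C(1+R+|\zeta|)^{1/(4q)}$ solutions with $T(t)\le R$.*

*(c) Let $R_0=K^{-4}$. If $|\zeta|\le R_0/2$, exactly one solution has $T(t)\le R_0$, and it satisfies $|\eta(t)|\le C|\zeta|^2$.*

**Proof:** Put $v_j=At^{2^j}$. Then $v_{j+1}=v_j^2/A$, and
$$T_j=A^{j-1}v_j,\qquad T_{j+1}=v_jT_j=A^{j-1}v_j^2\quad(j<J).$$

(a) Let $j$ be the first index below $J$ with $|v_j|\le K$. If there is none, put $j=J$ and $T_{J+1}=0$. Then $|v_i|>K$ for $i<j$, and $|v_i|\le1/K$ for $j<i<J$. So $T=\max(|T_j|,|T_{j+1}|)$, and the other moduli sum to at most $T/49$. Exactly one of $j,j+1$ is odd, whence $|\eta|\le50T/49$.

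If $|T_j-T_{j+1}|\ge T/5$, then $|\xi|\ge T/6$, and the second inequality follows. Otherwise $j<J$, both moduli exceed $4T/5$, and $|v_j-1|<1/4$. The arguments of $T_j$ and $T_{j+1}$ are then at most $2\arcsin(1/4)<\pi/6$ in absolute value. Hence $\operatorname{Re}\eta\ge\frac45\cos(\frac\pi6)T-T/49\ge T/2$.

(b) Put $R_j=A^jR_0$. For $j\le J$, on the circle $|v_j|=1/K$ we have $|v_i|\ge K$ for $i<j$ and $|v_i|\le1/K$ for $i\ge j$. There $T=|T_j|=R_j$, and the other moduli sum to at most $R_j/49$.

If $|\zeta|\le R_j/2$, Rouché's theorem gives exactly $2^j$ solutions inside this circle and none on it. These are the solutions with $T\le R_j$, because $T$ is strictly increasing in $|t|$. For $j>J$ the total number of solutions is less than $2^j$. Now take the least $j\ge0$ with $R_j\ge R+2|\zeta|$, and use $2^j\le A^{j/(4q)}$.

(c) Uniqueness is the case $j=0$ above. For $|t|\le R_0$ we have $|t|/2\le|\xi|\le2|t|$ and $|\eta|\le2A|t|^2$. $\blacksquare$

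### 5.2 Realization in the native space

Choose $r_0>0$ so that $y^\circ(x)=s_*e^{(r_0^2-|x|^2)/2}$ has norm $s_*e^{r_0^2/2}<1$. For $\Lambda\ge1$, let $\Gamma_{J,\Lambda}$ be the set of $x\in\mathbb R^n$ such that, for some $t\in\mathbb R^q$,
$$x_i=\Lambda\xi(t_i)\quad(1\le i\le q),\qquad |x|^2=r_0^2-\Lambda\sum_{i=1}^q\eta(t_i).\tag{7}$$

**Proposition 5.3.** *There are functions $y_{J,\Lambda}\in\mathcal H_k$, equal to $s_*$ on $\Gamma_{J,\Lambda}$, such that*
$$\lim_{\Lambda\to\infty}\ \sup_{J\ge1}\|y_{J,\Lambda}-y^\circ\|=0 .$$

**Proof:** For $z'\in\mathbb C^q$, let $t$ run over the $2^{Jq}$ tuples of solutions of $\Lambda\xi(t_i)=z_i$, with multiplicity. Define nodes and their polynomial by
$$\omega_t=r_0^2-\Lambda\sum_i\eta(t_i),\qquad V(z',w)=\prod_t(w-\omega_t).$$
By the theorem on symmetric functions, $V$ is a real polynomial in $(z',w)$. Interpolate $e^{w/2}$ at the nodes by Hermite's formula,
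$$G(z',w)=\frac1{2\pi i}\oint\frac{e^{\omega/2}}{\omega-w}\Big(1-\frac{V(z',w)}{V(z',\omega)}\Big)d\omega,\tag{8}$$
where the contour encloses all nodes. The integrand has poles only at the nodes. The function $G$ is entire, is real at real arguments, and equals $e^{w/2}$ when $w$ is a node. Hence
$$y_{J,\Lambda}(x)=s_*e^{-|x|^2/2}\,G(x',|x|^2)$$
equals $s_*$ on $\Gamma_{J,\Lambda}$.

*A uniform bound.* Let $Z=\sum_{i\le q}|z_i|$, $\tau_t=\Lambda\sum_iT(t_i)$ and $\mu_t=1+Z+\tau_t$. By Lemma 5.2(b), at most $CR^{1/4}$ tuples have $\mu_t\le R$. Summing over dyadic ranges gives
$$\sum_{\mu_t\ge R}\mu_t^{-1/2}\le CR^{-1/4}\qquad(R\ge1).\tag{9}$$
The function $\ell(\omega)=\operatorname{Re}\omega+|\operatorname{Im}\omega|/8$ is $2$-Lipschitz, and Lemma 5.2(a) gives
$$\ell(\omega_t)\le r_0^2+10Z-\tau_t/4 .$$
Put $b_1=r_0^2+1+11Z$, and choose $b\in\{b_1,b_1+4\}$ with $|\ell(w)-b|\ge2$. All nodes lie in the wedge $\{\ell<b\}$, which opens to the left. Since $e^{\omega/2}$ decays there, we may take the contour in (8) to be $\{\ell=b\}$. This contour does not depend on $J$ or $\Lambda$, and on it
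$$|\omega-w|\ge1,\qquad|\omega-\omega_t|\ge\mu_t/8,\qquad|e^{\omega/2}|=e^{b/2-|\operatorname{Im}\omega|/16}.$$
Using $1+u\le e^{\sqrt u}$ for $u\ge0$, together with (9), we obtain
$$\Big|\frac{V(z',w)}{V(z',\omega)}\Big|\le\prod_t\Big(1+\frac{|w-\omega|}{|\omega-\omega_t|}\Big)\le e^{C|w-\omega|^{1/2}} .$$
The integrand in (8) is therefore at most $Ce^{C(Z+|w|^{1/2})}e^{-|\operatorname{Im}\omega|/32}$ in modulus. With $w=\sum_{i\le n}z_i^2$, this gives
$$|G(z',w)|\le Ce^{C|z|}\quad\text{uniformly in }J\text{ and }\Lambda.\tag{10}$$
By (1), $y_{J,\Lambda}\in\mathcal H_k$.

*Convergence.* Fix $z$, and let $\Lambda\to\infty$ along any sequence, with $J$ varying arbitrarily. By Lemma 5.2(c), one node is $r_0^2+O(1/\Lambda)$, and all other tuples have $\mu_t\ge\Lambda R_0$. By (9), the factor that these other tuples contribute to $V(z',w)/V(z',\omega)$ differs from $1$ by at most
$$\exp\big(C|w-\omega|^{1/2}\Lambda^{-1/4}\big)-1 .$$
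So the ratio tends to $(w-r_0^2)/(\omega-r_0^2)$, and the integrand tends to $e^{\omega/2}/(\omega-r_0^2)$. Dominated convergence gives $G(z',w)\to e^{r_0^2/2}$. A second application, to the integral in (1) with the bound (10), gives $\|y_{J,\Lambda}-y^\circ\|\to0$. Since the sequence was arbitrary, the convergence is uniform in $J$. $\blacksquare$

Fix $\gamma>0$ such that $\|y^\circ\|+2\gamma\le1$ and $|\nabla y^\circ|\ge2\gamma$ on the shell $\Sigma=\{r_0^2/2\le|x|^2\le2r_0^2\}$. Then fix $\Lambda$ so that $y_J:=y_{J,\Lambda}$ satisfies $\|y_J-y^\circ\|\le\gamma$ for all $J$. Thus
$$\|y_J\|\le1-\gamma,\qquad|\nabla y_J|\ge\gamma\ \text{ on }\Sigma.\tag{11}$$
The bounds on $\xi$ and $\eta$ near $0$ give a closed ball $B\subset\mathbb R^q$ about the origin, independent of $J$, such that (7) has a real solution $x\in\Sigma$ for every $t\in B$.

### 5.3 Independent polynomials on the level set

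Define
$$X(x)=\Lambda^{-1}\big(x_1,\dots,x_q,\ r_0^2-|x|^2\big),\qquad\varphi(t)=\Big(\xi(t_1),\dots,\xi(t_q),\sum_i\eta(t_i)\Big).$$
Then (7) reads $X(x)=\varphi(t)$. Let $d=2^J$ be the degree of $\xi$.

**Lemma 5.4.** *If a polynomial $Q$ in $n$ variables has degree less than $d^q$ in its last variable, and $Q\circ\varphi=0$, then $Q=0$.*

**Proof:** On a disc $U$ of regular values of $\xi$, compose $\eta$ with the $d$ branches of $\xi^{-1}$ to obtain $\psi_1,\dots,\psi_d$. We claim that $\psi_k-\psi_l$ is nonconstant for $k\ne l$.

Suppose it equals a constant $\lambda$. The preimage of the set of regular values is the plane minus a finite set, hence connected. By analytic continuation, for every regular value $\zeta$ and every solution of $\xi(t)=\zeta$, there is a different solution $t'$ with $\eta(t)-\eta(t')=\lambda$. Iterating within the finite set of solutions shows that $\lambda=0$.

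Now let $\zeta\to0$ through regular values, and let $t$ be the solution in Lemma 5.2(c). Then $\xi(t')\to0$ and $\eta(t')\to0$, while $T(t')>R_0$. This contradicts Lemma 5.2(a) and proves the claim.

It follows that the $d^q$ sums $\sum_i\psi_{k_i}(\zeta_i)$ are distinct holomorphic functions on $U^q$. They take distinct values on a dense open set. There $Q(\zeta_1,\dots,\zeta_q,\cdot)$ has $d^q$ distinct roots, so $Q=0$. $\blacksquare$

Because $\varphi$ has integer coefficients, this independence can be made quantitative.

**Proposition 5.5.** *Let $m$ be a large integer, choose $J$ with $\log m<d\le2\log m$, and let $N\le\frac12(m\log m)^q$. For any $x_1,\dots,x_N\in\mathbb R^n$, there is a function $g\ge0$ of norm one in*
$$\mathcal X_m=\{Q\,e^{-|x|^2/2}:\deg Q\le4nm\}$$
*that vanishes at all $x_j$ and satisfies $g(x_0)\ge e^{-Cm\log m}$ at some $x_0\in\Sigma$ with $y_J(x_0)=s_*$.*

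**Proof:** Consider the real polynomials of degree less than $m$ in each of the first $q$ variables and less than $d^q$ in the last. They form a space of even dimension $D=(dm)^q\ge2N$. For large $m$ we have $d^q\le m$, so their total degree is at most $nm$.

In monomial bases, the map $Q\mapsto Q\circ\varphi$ has an integer matrix $\mathcal A$. It is injective by Lemma 5.4, so $\det(\mathcal A^{\mathsf T}\mathcal A)\ge1$. Each component of $\varphi$ has coefficient sum at most $2qA^J\le e^{Cd}$. The singular values $\lambda_1\ge\dots\ge\lambda_D$ of $\mathcal A$ therefore satisfy
$$\lambda_1\le e^{Cdm},\qquad 1\le\prod_i\lambda_i\le(\lambda_1\lambda_{D/2+1})^{D/2}.$$
Hence there is a subspace of dimension $D/2+1>N$ on which $|Q\circ\varphi|_2\ge e^{-Cdm}|Q|_2$, where $|\cdot|_2$ is the Euclidean norm of the coefficients.

Choose $Q$ in this subspace with $|Q|_2=1$ and $Q(X(x_j))=0$ for all $j$. The polynomial $Q\circ\varphi$ has degree at most $ndm$. By (4), it has modulus at least $e^{-Cdm}$ at some $t\in B$. Let $x_0\in\Sigma$ be a corresponding solution of (7), so that $y_J(x_0)=s_*$. Set
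$$g_0(x)=Q(X(x))^2e^{-|x|^2/2}.$$
Then $g_0(x_0)\ge e^{-Cdm}$. The polynomial $(Q\circ X)^2$ has degree at most $4nm$ and coefficient sum at most $C^m$, so $\|g_0\|\le e^{Cm\log m}$ by (4). Take $g=g_0/\|g_0\|$. $\blacksquare$

**Proof of Theorem 5.1:** Take the least admissible $m$ in Proposition 5.5, so that $m\log m\le CN^{1/q}$. Let $\delta=e^{-Cm\log m}$ be the lower bound for $g(x_0)$ given there.

For a deterministic scheme, apply the proposition to the inputs selected for $y_J$. By (11), the functions $y_J\pm\gamma g$ lie in $\mathcal B$. They produce the same answer, and by Lemma 4.1 their exceedance probabilities differ by at least $c\delta^n$. This proves the first assertion.

For randomized schemes, put $\beta=\gamma^2\delta/4$ and $\mathcal V=\{y:\|y-y_J\|\le\beta\}\subset\mathcal B$. Let $(g,x_0)$ be any pair given by Proposition 5.5. Move from $x_0$ by $\pm\gamma\delta/2$ in the direction of $\nabla y_J(x_0)$. By (11) and the bound on second derivatives, $y_J\ge s_*+\beta$ at one endpoint and $y_J\le s_*-\beta$ at the other.

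Thus every $y\in\mathcal V$ equals $s_*$ at some point within $\delta/2$ of $x_0$, and $g\ge\delta/2$ at that point. Lemma 4.1, applied to the midpoint $y+ug/2$, gives
$$P_{y+ug}(s_*)-P_y(s_*)\ge c_0(u\delta)^n\qquad\text{whenever }u>0\text{ and }y,\,y+ug\in\mathcal V.\tag{12}$$

Now draw $y=y_J+\theta Y$, where $Y$ is a standard Gaussian vector in $(\mathcal X_m,\|\cdot\|)$ and $\theta=\beta/(10\sqrt{\dim\mathcal X_m})$. By Markov's inequality, $y\in\mathcal V$ with probability at least $0.99$. Set $\varepsilon_N=c_0(\theta\delta/2)^n/3$, which is at least $\exp(-CN^{1/q})$.

Fix the random seed of the scheme and condition on its data. Each input is determined by the earlier observations. By induction, the conditional law of $y$ is therefore the prior conditioned on the values at those inputs. Choose $g$ for these inputs. Since $g$ vanishes at them, the component of $y$ along $g$ is conditionally Gaussian with variance $\theta^2$, and independent of the orthogonal component.

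By (12), on each line parallel to $g$, the functions in $\mathcal V$ for which the answer has error at most $\varepsilon_N$ lie in a segment of length $\theta/2$. Such a segment has probability less than $1/5$. Averaging over the data and the seed, we find some $y\in\mathcal V$ for which the error is at most $\varepsilon_N$ with probability at most $(1/5)/0.99<1/4$. $\blacksquare$

Since $\gamma$ can be taken arbitrarily small, this lower bound holds in every neighborhood of $y^\circ$ in $\mathcal H_k$, with a constant depending on the neighborhood. The cost $L^{n-1}$ therefore remains even when the location and approximate shape of the contour are known in advance.

## 6 Conclusions

For the Gaussian kernel, Gaussian inputs in dimension $n\ge2$, noiseless data and levels in $(0,1)$, we have determined the worst-case cost of both targets of [1] up to constant factors. Relative to the best fixed design, adaptive selection saves a factor of order $L$ for an exceedance probability and of order $(\log L)^n$ for the log-pdf. Criterion (2) achieves both savings, and no other criterion can improve their order. Resolving the pdf on any fixed interval, however short, is asymptotically more expensive than resolving a single level.

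We have not shown that the particular acquisition functions of [1] attain these rates. Randomized selection is covered only by Theorem 5.1. Noisy observations and the dependence of the constants on the dimension are also left open.
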